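# The Price of Inner Momentum: Tight Limits for Stationary Primal Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be gained by wrapping a momentum optimizer in an iterate-averaging scheme such as Generalized Primal Averaging (GPA). We consider smooth strongly convex objectives with condition number $\kappa$, exact gradients, and a base optimizer with heavy-ball momentum $\beta$ and a constant learning rate. For $\kappa\ge 1/(1-\beta)$, every wrapper with time-invariant nonnegative averaging weights needs $\Omega(\sqrt{\kappa/(1-\beta)})$ steps per digit of accuracy, asymptotically and in the worst case. This holds for weights of any shape and with unlimited memory. GPA attains the bound, so no such wrapper improves on tuned GPA by more than an absolute constant. We also identify a threshold on GPA's two interpolation constants below which its speedup over gradient descent is bounded. In particular, for fixed $\beta>1/3$, tying the constants together as in Nesterov's method forces $\Omega(\kappa)$ steps per digit, whereas decoupling them gives $O(\sqrt\kappa)$.

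## 1 Introduction

Several recent methods for language model pre-training leave the base optimizer intact and change only how its iterates are combined. Examples include DiLoCo (Douillard et al., 2023), its single-worker form (Kallusky et al., 2025), and Schedule-Free learning (Defazio et al., 2024). Defazio et al. (2025) unified these ideas in Generalized Primal Averaging (GPA), which gives the two interpolations in Nesterov's method separate constants, $\mu_x$ and $\mu_y$.

Their experiments show that the separation matters. Equal constants perform poorly, and a longer averaging window initially helps. Their theory shows that GPA inherits an $O(1/\sqrt T)$ rate from the base optimizer's regret, and leaves open the size of its advantage. Their work also raises a design question. GPA keeps a single exponential moving average. Could several averages, a sliding window, or some other choice of weights do much better?

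Our starting point is that the base optimizer in these experiments already has momentum, with $\beta_1$ as large as $0.975$. Its search direction therefore lags behind the gradient. We study this interaction for a heavy-ball base optimizer, with exact gradients and a constant learning rate, on smooth strongly convex functions. In this setting we prove the following.

- **A lower bound for all stationary averaging.** If $\kappa\ge1/(1-\beta)$, no time-invariant nonnegative weights give a convergence factor below $1-O(\sqrt{(1-\beta)/\kappa})$ (Theorem 1). The classical bound allows $1-O(1/\sqrt\kappa)$.
- **GPA is optimal in this class.** In the same range of $\kappa$, an explicit tuning matches the lower bound up to an absolute constant (Theorem 2 and Corollary 1).
- **Decoupling is necessary.** We bound GPA's speedup for every choice of its constants (Theorem 3). The bound depends on whether GPA's *lookahead* exceeds the base optimizer's *lag*. With $\mu_x=\mu_y$ and fixed $\beta>1/3$, acceleration is impossible (Corollary 2).

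## 2 Background

We minimize an $L$-smooth, $m$-strongly convex function $F:\mathbb R^n\to\mathbb R$, where $0<m<L$. We write $\mathcal F_{m,L}$ for this class, $x_*$ for the minimizer, and $\kappa=L/m$. The worst-case convergence factor of a method with model evaluation sequence $x_t$ is

$$\rho=\sup_{n,\;F\in\mathcal F_{m,L},\;x_1}\ \limsup_{t\to\infty}\|x_t-x_*\|^{1/t}.$$

For $\rho$ slightly below one, each further digit of accuracy costs on the order of $1/(1-\rho)$ steps.

### 2.1 GPA with Inner Momentum

Given gradients $g_t=\nabla F(y_t)$, the base optimizer performs

$$b_t=\beta b_{t-1}+(1-\beta)g_t,\qquad z_{t+1}=z_t-\gamma b_t,\qquad b_0=0, \tag{1}$$

with $\beta\in[0,1)$ and $\gamma>0$. GPA starts from $x_1=z_1$ and sets

$$y_t=\mu_yx_t+(1-\mu_y)z_t,\qquad x_{t+1}=\mu_xx_t+(1-\mu_x)z_{t+1}, \tag{2}$$

where $\mu_x\in[0,1)$ and $\mu_y\in[0,1]$. For $\beta=0$ and $\mu_x=\mu_y$, this is Nesterov's method.

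### 2.2 Known Limits of Momentum Methods

**Heavy ball and the half step.** Goujaud et al. (2023) used planar cycles to show that heavy ball alone has $1-\rho=O(1/\kappa)$. Hernanz (2026) found the sharp constant. Pasechnyuk-Vilensky and Takáč (2026a,b) characterize the uniform rate of any given finite-memory stationary method by a feasibility problem over mixtures of spirals; Pokutta and Stellato (2026) treat Nesterov's method in a similar way. Pasechnyuk-Vilensky and Takáč also show that two-step methods need half a step of extrapolation to accelerate. Our threshold reduces to theirs at $\beta=0$, and we use their spiral construction. Our task is to bound the rate over all averaging weights at once, with a constant independent of both the memory and $\beta$.

**Delayed gradients.** Gürbüzbalaban et al. (2026) show that a fixed gradient delay $d$ destroys Nesterov's acceleration. They also show that decoupling extrapolation from momentum restores a complexity of order $d\sqrt\kappa$ for large $\kappa$. Corollary 2 is an analogue of their first finding. The cost of momentum is different, however. It grows as the square root of the mean lag, and it is absent on sufficiently ill-conditioned quadratics.

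**Two layers of momentum.** Agarwala (2026) analyzes two-loop optimizers with inner and outer momentum through their action on eigenmodes. Morwani et al. (2025) relate Schedule-Free and AdEMAMix to accelerated SGD. We know of no earlier lower bound for arbitrary averaging weights that grows with the inner momentum.

## 3 Averaging Wrappers

An *averaging wrapper* consists of two probability distributions, $(k_j)_{j\ge0}$ and $(\tilde k_j)_{j\ge0}$. It runs (1) with

$$y_t=\sum_{j\ge0}k_jz_{t-j},\qquad x_t=\sum_{j\ge0}\tilde k_jz_{t-j}, \tag{3}$$

where $z_t=z_1$ for $t\le1$. The weights and the learning rate may depend on $m$, $L$ and $\beta$.

**Special cases.** GPA has $\tilde k_j=(1-\mu_x)\mu_x^j$ and $k_j=\mu_y\tilde k_j+(1-\mu_y)\mathbf 1_{j=0}$. The class also contains sliding windows, power-law weights, and all mixtures and compositions of such averages. The weights need not be monotone.

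**Other base optimizers.** Suppose the search direction is $-\sum_jh_jg_{t-j}$, where $h$ is a probability distribution satisfying $h_{j+1}\ge\beta h_j$. The resulting iterates are averages of those in (1), with weights $(h_j-\beta h_{j-1})/(1-\beta)$ and $h_{-1}=0$. Our general lower bound therefore covers these base optimizers too. Examples are mixtures of momentum buffers whose momenta are all at least $\beta$.

### 3.1 Interpreting GPA as Lookahead Against Lag

Define

$$W=\frac{\mu_x}{1-\mu_x},\qquad \ell=(1-\mu_y)W,\qquad B=\frac{\beta}{1-\beta},\qquad \tau=B+\frac12 .$$

We call $W$ the *window*, $\ell$ the *lookahead*, and $\tau$ the *lag*. Here $B$ is the mean age of the gradients in the momentum buffer, and $\tfrac12\le(1-\beta)\tau\le1$.

**Proposition 1.** *For GPA, set $x_0=y_0=x_1$ and $w_t=z_t-\gamma Bb_{t-1}$. Then, for $t\ge1$,*

$$y_t=x_t+\ell(x_t-x_{t-1}),\qquad w_{t+1}=w_t-\gamma g_t, \tag{4}$$

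$$w_t-y_t=W(y_t-y_{t-1})+\gamma(\ell-B)b_{t-1}. \tag{5}$$

All proofs are in Appendix A. By (4), GPA evaluates gradients $\ell$ steps ahead of $x_t$. Coupled constants give $\ell=\mu_x<1$, however long the window is. Decoupled constants allow any $\ell\in[0,W]$.

At $\ell=B$, the buffer disappears from (5). The sequence $y_t$ then follows heavy ball with momentum $\mu_x$ and step size $(1-\mu_x)\gamma$.

## 4 Comparison with Reported Experiments

Our theorems place the threshold for acceleration at $\ell=\tau$, and our optimal tuning uses $\ell=2\tau$. We ran no new experiments, but these values can be compared with the Llama-160M results of Defazio et al. (2025). Their selected hyperparameters are $\beta_1=0.975$ and $\mu_y=0.7$, so $\tau=39.5$. Their AdamW baseline reaches a validation loss of 3.1141.

| Effective inner steps | 8 | 16 | 32 | 64 | 128 |
|---|---|---|---|---|---|
| $\mu_x$ | 0.9869 | 0.9934 | 0.9967 | 0.9984 | 0.9992 |
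| $\ell/\tau$ | 0.57 | 1.14 | 2.29 | 4.74 | 9.49 |
| GPA validation loss | 3.1353 | 3.1089 | **3.0908** | 3.0974 | 3.0951 |

GPA loses to AdamW only in the column with $\ell<\tau$, and it does best in the column nearest $\ell=2\tau$. This agreement is only suggestive. We applied the selected $\beta_1$ and $\mu_y$ to every column, since per-column values are not reported. Our theorems also do not cover AdamW or non-convex stochastic training.

## 5 Convergence Theory

Throughout, $C$ denotes an absolute constant. Our main result applies to every averaging wrapper.

**Theorem 1.** *For every $\beta\in[0,1)$, $\kappa>1$ and $\gamma>0$, every averaging wrapper (3) around the base optimizer (1) satisfies*

$$\rho\ \ge\ 1-C\left(\sqrt{\frac{1-\beta}{\kappa}}+\frac1\kappa\right).$$

*Objectives in at most three dimensions suffice.*

**Remarks on Theorem 1:**

- *Non-quadratic objectives are needed.* Let $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and suppose $\varrho^2\ge\beta$. Take $\mu_x=\varrho^2$ and $\ell=B$. By Proposition 1, GPA with a suitable $\gamma$ has Polyak's optimal factor $\varrho$ on quadratics.
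- *Nonnegative weights are needed.* Take the weights of coupled GPA with $\mu_x=\mu_y\ge\beta$. Replace $k_j$ by $(k_j-\beta k_{j-1})/(1-\beta)$, and likewise for $\tilde k_j$. This cancels the inner momentum and reproduces Nesterov's method. Only $k_1$ can become negative, so a single negative weight removes the penalty.
- *Initialization is standard.* Each hard instance is one fixed function, and the method starts with an empty momentum buffer.

**Theorem 2.** *Run GPA (1)–(2) on $F\in\mathcal F_{m,L}$. Suppose that*

$$\ell>\tau,\qquad S:=\frac{1-\tau/\ell}{1-\mu_y}\ge1,\qquad 0<\gamma\le\frac{S}{4L}.$$

*With $T_0=14W+2/(\gamma m)$, we have for all $t\ge1$*

$$F(x_t)-F(x_*)\le\Big(1+\frac1{T_0}\Big)^{-t}\left(4\big(F(x_1)-F(x_*)\big)+\frac{\|x_1-x_*\|^2}{\gamma W}\right).$$

**Corollary 1.** *Let $\kappa\ge1/(1-\beta)$. The supremum of $1-\rho$ over all averaging wrappers and learning rates is $\Theta(\sqrt{(1-\beta)/\kappa})$, with absolute constants. GPA attains this order with*

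$$W=4\sqrt{\kappa\tau},\qquad \ell=2\tau,\qquad \gamma=\frac{\sqrt{\kappa/\tau}}{4L}.$$

Gradient descent has $1-\rho=\Theta(1/\kappa)$, so $\kappa(1-\rho)$ measures the speedup over it. We next bound this speedup for every choice of GPA's constants.

**Theorem 3.** *For all $\beta,\mu_x,\mu_y,\gamma$ and $\kappa$, GPA (1)–(2) satisfies*

$$\kappa(1-\rho)\ \le\ C\cdot\begin{cases}1+(\tau-\ell)^{-2},&\ell<\tau,\\[4pt] 1+\dfrac{1-B/\ell}{1-\mu_y},&\ell\ge\tau.\end{cases}$$

**Corollary 2.** *If $\mu_x=\mu_y$ and $\beta>1/3$, then every tuning of GPA has*

$$1-\rho\le \frac{C}{(3\beta-1)^2\kappa}.$$

**Remarks on Theorems 2 and 3:**

- Suppose $\ell\ge\tau+\frac12$, $S\ge1$ and $\kappa\ge SW$. Then the best speedup over all $\gamma$ is $\Theta(S)$. Indeed, Theorem 3 bounds it by $C(1+2S)$, while $\gamma=S/(4L)$ gives $T_0\le22\kappa/S$.
- For fixed $\mu_y$, this learning rate gives $T_0=14W+8\kappa/S$. A longer window increases $S$ toward $1/(1-\mu_y)$, but eventually the term $14W$ dominates. For large $\kappa$, the guarantee thus first improves and then worsens as the window grows.

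## 6 Conclusion

On smooth strongly convex problems with $\kappa\ge1/(1-\beta)$, inner heavy-ball momentum slows every stationary averaging wrapper by a factor of order at least $(1-\beta)^{-1/2}$ relative to Nesterov's method. GPA loses no more than this, using one moving average. Its second interpolation constant supplies the lookahead needed to overcome the lag.

Our analysis assumes exact gradients, a constant learning rate, and time-invariant weights. It does not cover learning rate schedules, Schedule-Free, DiLoCo's periodic updates, or adaptive preconditioning. Whether time-varying nonnegative weights can beat Theorem 1 is left open, as is the best constant in Corollary 1.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Write $\Delta x_t=x_t-x_{t-1}$, and similarly for other sequences. By (2), $z_t-x_t=W\Delta x_t$. This gives the first identity in (4), and also $z_t-y_t=\mu_yW\Delta x_t$. The second identity in (4) follows from $g_t=b_t+B\Delta b_t$.

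Finally, $\Delta y_t=\mu_y\Delta x_t-(1-\mu_y)\gamma b_{t-1}$. Multiplying by $W$ gives $W\Delta y_t=z_t-y_t-\gamma\ell b_{t-1}$, which is (5). ∎

### A.2 Constraints from Quadratics

Unrolling (1) and (3) gives

$$y_t=z_1-\sum_{r=1}^{t-1}a_{t-r}g_r,\qquad a_j=\gamma\sum_{i=0}^{j-1}k_i(1-\beta^{j-i}). \tag{6}$$

The sequence $a_j$ is nonnegative and nondecreasing, with limit $\gamma$. For $\operatorname{Re}s>0$, define

$$G(s)=\sum_{j\ge1}a_je^{-js}=\frac{A(s)}{D(s)},\qquad \Psi(s)=\frac{1+LG(s)}{1+mG(s)},$$

where

$$A(s)=\gamma(1-\beta)\sum_{j\ge0}k_je^{-js},\qquad D(s)=e^s+\beta e^{-s}-1-\beta .$$

Define $\tilde G$ in the same way from $\tilde k$. The next lemma adapts the gain-margin argument used by Ugrinovskii et al. (2023).

**Lemma 1.** *Suppose $\rho\le e^{-\delta}$ with $\delta>0$. Then $G$ extends meromorphically to $\operatorname{Re}s>-\delta$ and takes no value in $[-1/m,-1/L]$ there. Moreover, $\Psi$ is analytic there, $\Psi(0)=\kappa$, and:*

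1. *$(s+\delta)^2\Psi(s)$ and $s^2\Psi(s)$ are nondecreasing for real $s\ge0$;*
2. *$\Psi(s)\le\coth^2(s/2)$ for real $s>0$.*

*Proof.* Run the method on $\lambda x^2/2$ from $x_1=1$, with $\lambda\in[m,L]$. Transforming (6) and its analogue for $x_t$ gives, for large $\operatorname{Re}s$,

$$E_\lambda(s):=1-(e^s-1)\sum_{t\ge1}x_te^{-ts}=\frac{\lambda\tilde G(s)}{1+\lambda G(s)}.$$

The left side is analytic on $\operatorname{Re}s>-\delta$ and is not identically zero. Using $\lambda/E_\lambda=1/\tilde G+\lambda G/\tilde G$ for two values of $\lambda$ extends $G$ and $\tilde G$ meromorphically to this half-plane.

Suppose $G$ took a value in $[-1/m,-1/L]$. By the open mapping theorem, it would do so at uncountably many points. At one of them $\tilde G\ne0$. Then $E_\lambda$ would have a pole there for $\lambda=-1/G(s)$, a contradiction.

Hence $\Psi$ is analytic and omits $(-\infty,0]$. Since $G(s)\to\infty$ as $s\downarrow0$, we have $\Psi(0)=\kappa$. The function $f=\sqrt\Psi$ has positive real part and is real on the real axis. There the Schwarz–Pick inequality gives $|f'(s)|\le f(s)/(s+\delta)$, which proves claim 1.

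As a function of $\zeta=e^{-s}$, $f$ is analytic in the unit disk and equals $1$ at $\zeta=0$. Harnack's inequality gives $f\le(1+\zeta)/(1-\zeta)$ for $0<\zeta<1$. This is claim 2. ∎

### A.3 Constraints from Spirals

Growing spirals, and the use of an extra coordinate to start them from rest, are due to Pasechnyuk-Vilensky and Takáč (2026a,b). We give a proof that allows infinite memory. The interpolation step follows Taylor et al. (2017).

**Lemma 2.** *Let $s=\sigma+i\theta$ with $\sigma>0$. Suppose $-\Psi(s)$ is finite and nonzero, with argument $\varphi$. Assume that either*

- *(a) $\theta=2\pi/K$ for an integer $K\ge4$, and $|\varphi|\le\theta/2$; or*
- *(b) $0<\theta\le1$ and $|\varphi|\le\min\{\theta/2,\,4\sigma/\theta\}$.*

*Then $\|x_t\|$ grows exponentially for some $F\in\mathcal F_{m,L}$ on $\mathbb R^3$ and some initial point.*

*Proof.* We first show that

$$\cos(\varphi+j\theta)<\cos\varphi\,\cosh(j\sigma)\qquad\text{for every integer }j\ne0. \tag{7}$$

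In case (a), $\cos(\varphi+j\theta)\le\cos\varphi$ for all $j$. In case (b), the same holds when $|j|\theta\le2\pi-\theta$. For the remaining $j$, we have $|j|\sigma>5\sigma/\theta\ge\frac54|\varphi|$. Since $|\varphi|\le\frac12$, this gives

$$\cos\varphi\cosh(j\sigma)>\Big(1-\frac{\varphi^2}2\Big)\Big(1+\frac{25\varphi^2}{32}\Big)\ge1.$$

Condition (7) holds automatically for large $|j|$, locally uniformly in $s$. It is therefore an open condition. After perturbing $s$, we may assume that $\tilde G(s)\ne0$.

**Interpolation.** Given sequences $y_t$ and $g_t$, define

$$p_t=g_t-my_t,\qquad u_t=\frac{Ly_t-g_t}{L-m},\qquad h_t=\tfrac12\langle p_t,u_t\rangle,$$

$$Q(t,r)=h_t+h_r-\langle p_t,u_r\rangle .$$

Suppose $Q(t,r)\ge0$ for all $t,r$. Then $h(u)=\sup_t\{h_t+\langle p_t,u-u_t\rangle\}$ is proper, closed and convex, with $h(u_t)=h_t$ and $p_t\in\partial h(u_t)$. Since $y_t=u_t+p_t/(L-m)$, the function

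$$F(y)=\frac m2\|y\|^2+\min_u\Big\{h(u)+\frac{L-m}2\|y-u\|^2\Big\}$$

belongs to $\mathcal F_{m,L}$ and has $\nabla F(y_t)=g_t$. If the sequences also satisfy (6), then by induction they are the method's trajectory on $F$. We construct them in $\mathbb C\times\mathbb R$, using that $Q$ adds over the two components.

**The planar component.** Let $t_0$ be the first index with $a_{t_0}>0$. Set $g_t=0$ for $t\le t_0$ and $g_t=e^{st}$ afterwards. Define $y_t$ by (6) with $z_1=0$. Since the $a_j$ are bounded,

$$y_t=-G(s)e^{st}+O(1),\qquad x_t=-\tilde G(s)e^{st}+O(1).$$

With $c=|1+mG(s)|\,|1+LG(s)|/(L-m)>0$, we obtain

$$Q(t,r)=c\,e^{\sigma(t+r)}\big[\cos\varphi\cosh((r-t)\sigma)-\cos(\varphi+(r-t)\theta)\big]+O\big(e^{\sigma\max(t,r)}\big).$$

By (7), the bracket is at least $c'e^{\sigma|r-t|}$ for $r\ne t$, with some $c'>0$. Also $Q(t,t)=0$, and $Q(t,r)=0$ when $t,r\le t_0$. So $Q$ is negative for only finitely many pairs, each with $t\ne r$ and $\max(t,r)>t_0$.

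**The third coordinate.** Let $\xi_t(\lambda)$ be the sequence $y_t$ that the method produces on $\lambda x^2/2$ from $x_1=1$. It is a polynomial in $\lambda$, with linear coefficient $-\sum_{j<t}a_j$. For each of the finitely many pairs above, these coefficients differ. We may therefore choose $\lambda\in(m,L)$ with $\xi_t\ne\xi_r$ for all those pairs.

The trajectory $R\xi_t$, with gradients $\lambda R\xi_t$, contributes

$$\frac{(\lambda-m)(L-\lambda)}{2(L-m)}R^2(\xi_t-\xi_r)^2$$

to $Q(t,r)$. For large $R$, the total is nonnegative for every pair. The planar component of $x_t$ grows like $e^{\sigma t}$. ∎

### A.4 Proof of Theorem 1

The idea is that a faster wrapper could avoid spirals only by supplying a phase lead across a whole band of frequencies. Nonnegative weights cannot do so.

Let $N$ be a sufficiently large absolute constant. All implied constants below are absolute and independent of $N$. We write $a\approx b$ for $a=b(1+O(1/N))$. We may assume that $\rho<1$ and $\kappa>4N^2$, since otherwise the claim is trivial.

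On the positive real axis, $\Psi$ decreases from $\kappa$ to $1$. Define $s_1>0$ by $\Psi(s_1)=N^2$. Lemma 1 gives $s_1\le3/N$. For every $\delta>0$ with $\rho\le e^{-\delta}$, it also gives $\delta\sqrt\kappa\le(s_1+\delta)N$. Hence

$$1-\rho\le-\log\rho\le\frac{2Ns_1}{\sqrt\kappa}.$$

It remains to prove that

$$s_1^2\le N^8\max\{1-\beta,\,1/\kappa\}. \tag{8}$$

Suppose (8) fails. Put $\Theta=s_1/2$ and $\sigma=\Theta^2/N^2$. Then $1-\beta\le\sigma/N$, and Lemma 1 gives

$$\Psi(\sigma)\le\frac{N^2s_1^2}{\sigma^2}=\frac{16N^6}{s_1^2}\le\frac\kappa N .$$

On the positive real axis, $\Psi\ge\kappa\,mG/(1+mG)$. Thus $mG(\sigma)=O(1/N)$.

Let $\mathcal R=\{s:\operatorname{Re}s\ge\sigma,\ |s|\le s_1\}$. On this convex set,

$$D(s)=2(\cosh s-1)+(1-\beta)(1-e^{-s})\approx s^2 .$$

**Step 1: $A$ is nearly constant on $\mathcal R$.** On $[\sigma,s_1]$ we have $LG\ge N^2-1$ and $mG=O(1/N)$, so $\Psi\approx LG$. Therefore

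$$LA(\sigma)\approx\sigma^2\Psi(\sigma)\le s_1^2\Psi(s_1)\approx LA(s_1)\le LA(\sigma).$$

The last inequality uses $k_j\ge0$. It follows that $A(s_1)\approx A(\sigma)\approx N^2s_1^2/L$.

Let $J$ be a random nonnegative integer with $\Pr(J=j)\propto k_je^{-j\sigma}$. Then

$$A(s)/A(\sigma)=\mathbb E\,e^{-(s-\sigma)J}.$$

Take $s=s_1$, and use $s_1-\sigma\ge s_1/2$ and $1-e^{-x}\ge\frac12\min\{1,x\}$. This gives $\mathbb E\min\{1,s_1J\}=O(1/N)$. For every $s\in\mathcal R$, we then have

$$|A(s)/A(\sigma)-1|\le\mathbb E\min\{2,s_1J\}=O(1/N).$$

Consequently, on $\mathcal R$,

$$L|G|\ge N^2/2,\qquad m|G|\le mG(\sigma)=O(1/N). \tag{9}$$

**Step 2: quadratics limit the phase lag.** Choose continuous arguments of $A$ and $D$ on $\mathcal R$ that vanish on the real axis. Then

$$\alpha=\pi-\arg D+\arg A$$

is an argument of $-G$, and it equals $\pi$ on the real axis. By (9) and Lemma 1, $\alpha$ never vanishes. So $\alpha>0$ on $\mathcal R$.

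Now take $s=\sigma+i\theta$ with $0<\theta\le\Theta$, and write $\chi(\theta)=\arg A(s)$. By Step 1, $\chi=O(1/N)$. If $\theta\ge N\sigma$, then

$$D(s)\approx-\theta^2,\qquad \arg D(s)=2\arg s+O(1/N)=\pi+O(1/N),$$

$$\operatorname{Im}D(s)=\big(2\sinh\sigma+(1-\beta)e^{-\sigma}\big)\sin\theta\approx2\sigma\theta .$$

Hence

$$\alpha-\chi\approx2\sigma/\theta\qquad(N\sigma\le\theta\le\Theta). \tag{10}$$

Since $\alpha>0$, this gives $\theta\chi(\theta)\ge-3\sigma$ on that interval. For $\theta<N\sigma$, we have $\theta\chi(\theta)=O(\sigma)$ directly. Thus

$$\theta\chi(\theta)\ge-O(\sigma)\qquad(0<\theta\le\Theta). \tag{11}$$

**Step 3: spirals force a phase lead.** Let $3\sqrt\sigma\le\theta\le\Theta$. Then $\theta\ge N\sigma$ and $4\sigma/\theta\le\theta/2$. Write

$$-\Psi=-LG\cdot\frac{1+1/(LG)}{1+mG}. \tag{12}$$

By (9), both factors in the fraction equal $1+O(1/N)$ and have imaginary part $O(\alpha/N)$. So $-\Psi$ has an argument $\varphi\approx\alpha>0$. Since $\rho<1$, Lemma 2(b) forces $\varphi>4\sigma/\theta$. Together with (10) and $\sqrt\sigma=\Theta/N$, this yields

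$$\theta\chi(\theta)\ge\sigma\qquad(3\Theta/N\le\theta\le\Theta). \tag{13}$$

**Step 4: an average cannot supply this lead.** By Step 1, $-\mathbb E\sin(J\theta)\approx\chi(\theta)$. For large $N$, (11) and (13) imply

$$\int_0^\Theta\theta\Big(1-\frac\theta\Theta\Big)^2\,\mathbb E\sin(J\theta)\,d\theta\ \le\ -\frac{\sigma\Theta}6\Big(1-\frac3N\Big)^3+O\Big(\frac{\sigma\Theta}N\Big)<0 . \tag{14}$$

On the other hand, integration by parts gives, for $x>0$,

$$\int_0^1u(1-u)^2\sin(xu)\,du=\frac{2\big(x(2+\cos x)-3\sin x\big)}{x^4}\ge0 .$$

The sign is the classical Cusa–Huygens inequality. It holds because $x-3\sin x/(2+\cos x)$ vanishes at zero and has derivative $(1-\cos x)^2/(2+\cos x)^2$. The integral vanishes at $x=0$.

Taking $x=J\Theta$ and averaging over $J$ shows that the left side of (14) is nonnegative. This contradiction proves (8). Only scalar quadratics and the three-dimensional functions of Lemma 2 were used. ∎

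### A.5 Proof of Theorem 2

We build a Lyapunov function around $w_t$, the usual auxiliary sequence in heavy-ball analyses (Ghadimi et al., 2015).

Put $\varepsilon=\ell-\tau$ and $d=\ell-B=\varepsilon+\frac12$, so that $d\le\ell$. Since $S=W\varepsilon/\ell^2$, the assumptions give

$$W\ge\frac{\ell^2}\varepsilon\ge4\tau\ge\frac2{1-\beta},\qquad \frac{\gamma L\ell^2}W\le\frac\varepsilon4 . \tag{15}$$

Set $g_0=g_1$ and $u_t=w_t-y_t$. Define

$$\Phi_t=F(y_t)-F(x_*),\qquad I_t=\langle g_t,y_t-x_*\rangle,\qquad R_t=\frac{\|w_t-x_*\|^2}{2\gamma},\qquad K_t=\frac{\|u_t\|^2}{2\gamma},$$

$$P_t=\frac{\varepsilon\|b_t\|^2}{1-\beta^2}-\frac{\ell\langle g_t,b_t\rangle}{1+\beta},\qquad \Sigma_t=-\langle g_t,u_t\rangle+\frac\gamma2\|g_t\|^2 .$$

Each of $\Phi_t$, $m\|y_t-x_*\|^2$ and $\|g_t\|^2/L$ is at most $I_t$.

**One-step bounds.** By (4),

$$R_{t+1}-R_t=\Sigma_t-I_t. \tag{16}$$

Next, $u_t-\gamma g_t=u_{t+1}+\Delta y_{t+1}$, and (5) gives $W\Delta y_{t+1}=u_{t+1}-\gamma db_t$. Taking squared norms and applying Young's inequality,

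$$K_t+\Sigma_t\ge K_{t+1}+\frac{\langle u_{t+1},u_{t+1}-\gamma db_t\rangle}{\gamma W}\ge\Big(1+\frac1W\Big)K_{t+1}-\frac{\gamma\varepsilon}2\|b_t\|^2 . \tag{17}$$

Here we used $d^2/W\le\varepsilon$.

Substituting $b_t=\beta b_{t-1}+(1-\beta)g_t$ into $P_t$ verifies the identity

$$\tfrac12\|g_t\|^2-d\langle g_t,b_{t-1}\rangle=-\varepsilon\|b_{t-1}\|^2-\Delta P_t-\frac{\ell}{1+\beta}\langle\Delta g_t,b_{t-1}\rangle .$$

Smooth convexity gives $\langle g_t,\Delta y_t\rangle\ge\Delta\Phi_t+\|\Delta g_t\|^2/(2L)$. Young's inequality and (15) give

$$\gamma\ell\,\|\Delta g_t\|\,\|b_{t-1}\|\le\frac W{2L}\|\Delta g_t\|^2+\frac{\gamma\varepsilon}8\|b_{t-1}\|^2 .$$

Combining these three facts with (5), we get

$$\Sigma_t\le-W\Delta\Phi_t-\gamma\Delta P_t-\tfrac78\gamma\varepsilon\|b_{t-1}\|^2 . \tag{18}$$

**The Lyapunov function.** Let

$$V_t=W\Phi_t+\tfrac12(R_{t+1}+K_{t+1})+\gamma P_t-\tfrac14\gamma\varepsilon\|b_t\|^2,$$

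$$Z_t=I_t+K_{t+1}/W+\gamma\varepsilon\|b_{t-1}\|^2 .$$

Equations (16)–(18) give

$$V_t-V_{t-1}\le-\tfrac12I_t-\frac{K_{t+1}}{2W}-\tfrac58\gamma\varepsilon\|b_{t-1}\|^2\le-\tfrac12Z_t . \tag{19}$$

From $\|g_t\|^2\le2L\Phi_t$ and (15), we have $\gamma\ell|\langle g_t,b_t\rangle|\le\frac12W\Phi_t+\frac14\gamma\varepsilon\|b_t\|^2$. Hence

$$\tfrac12W\Phi_t\le V_t\le\tfrac32W\Phi_t+\tfrac12(R_{t+1}+K_{t+1})+\frac{\gamma\varepsilon\|b_t\|^2}{1-\beta}. \tag{20}$$

We bound the right side in terms of $Z_t$. Convexity of the squared norm and (15) give

$$\frac{\gamma\varepsilon\|b_t\|^2}{1-\beta}\le\frac W2\gamma\varepsilon\|b_{t-1}\|^2+\gamma\varepsilon LI_t\le\frac W2Z_t .$$

Also, $w_{t+1}-x_*=(y_t-x_*)+(1+1/W)u_{t+1}-(\gamma d/W)b_t$. Since $W\ge2$, this gives

$$R_{t+1}\le\frac{3I_t}{2\gamma m}+\frac{27}4K_{t+1}+\frac34\gamma\varepsilon\|b_t\|^2 .$$

Substituting into (20) yields $V_t\le(7W+1/(\gamma m))Z_t=\frac12T_0Z_t$. By (19), $(1+1/T_0)V_t\le V_{t-1}$.

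**The evaluation sequence.** We have shown that $\Phi_t\le(2V_0/W)(1+1/T_0)^{-t}$, where

$$V_0=W\Phi_1+\frac{\|x_1-x_*\|^2}{4\gamma}.$$

By (4), $x_t=(y_t+\ell x_{t-1})/(1+\ell)$. Since $2\ell\le T_0$, convexity and induction give

$$F(x_t)-F(x_*)\le\frac{4V_0}W\Big(1+\frac1{T_0}\Big)^{-t}.$$

This is the stated bound. ∎

### A.6 Proof of Theorem 3

Set $\nu=2(\tau-\ell)$ if $B\le\ell<\tau$, and $\nu=1$ otherwise. Then $0<\nu\le1$. Let $N$ be a sufficiently large absolute constant. We may assume that $\rho<1$ and $\kappa\ge N^3/\nu^2$, since otherwise the claim is trivial.

**Reduction to the learning rate.** As $s\downarrow0$, we have $1/G(s)\sim s/\gamma$. Therefore $\Psi'(0)/\Psi(0)=-(1-1/\kappa)/(\gamma m)$. By Lemma 1, this is at least $-2/\delta$ whenever $\rho\le e^{-\delta}<1$. It follows that

$$\kappa(1-\rho)\le4\gamma L .$$

It remains to bound $\gamma L$.

**Stability on quadratics.** Put $p=2B+1$, $q=2W+1$ and $r=2\ell+1\le q$. With $v=\tanh(s/2)$, summing the geometric weights of GPA gives

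$$G=\frac{\gamma(1-v^2)(1+rv)}{2v(1+pv)(1+qv)} .$$

The numerator of $1+\lambda G$ is

$$(2pq-\gamma\lambda r)v^3+(2p+2q-\gamma\lambda)v^2+(2+\gamma\lambda r)v+\gamma\lambda .$$

For $\lambda=L$, Lemma 1 shows that this polynomial has degree three and that all its roots satisfy $\operatorname{Re}v<0$. The Routh–Hurwitz criterion gives

$$\gamma Lr<2pq,\qquad \gamma L<2(p+q),\qquad \gamma L\big(1+pq-r(p+q)\big)<2(p+q). \tag{21}$$

These inequalities persist when $L$ is replaced by any $\lambda\in(0,L]$. So $1+\lambda G(i\theta)\ne0$ for all such $\lambda$.

For $s=i\theta$ and $u=\tan(\theta/2)>0$, the modulus and an argument of $-LG$ are

$$M(u)=\frac{\gamma L(1+u^2)|1+iru|}{2u\,|1+ipu|\,|1+iqu|},$$

$$\alpha(u)=\frac\pi2+\arctan(ru)-\arctan(pu)-\arctan(qu) .$$

Since $r\le q$, the function $M(u)/(1+u^2)$ is decreasing.

**Choice of frequency.** Consider $u_K=\tan(\pi/K)$ for $K\ge4$. We have $u_4=1$ and $u_{K+1}\ge u_K/2$, so $M(u_{K+1})\le8M(u_K)$.

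The first $u_K\le\sqrt\nu$ is at least $\sqrt\nu/2$. At this point, the first inequality in (21) gives

$$M(u)\le(1+u^{-2})\frac{|1-i/(ru)|}{|1-i/(pu)|}\le\frac{12}\nu .$$

Here the fraction is at most $1$ if $r\ge p$. If $r<p$, then $\nu=1$ and the fraction is at most $\sqrt5$.

Since $M(u)\to\infty$ as $u\to0$, some $u=u_K\le\sqrt\nu$ satisfies

$$N/\nu\le M(u)\le8N/\nu . \tag{22}$$

At this point $\alpha(u)>0$. Otherwise $\alpha(u')=0$ for some $0<u'\le u$, where $M(u')\ge M(u)/2>1$. Then $1+\lambda G$ would vanish there for $\lambda=L/M(u')<L$, which we have excluded.

By (22), both $1/(L|G|)$ and $m|G|$ are $O(\nu/N)$. Equation (12) shows that $-\Psi$ has argument $\alpha(u)(1+O(\nu/N))$. This argument must be at least $\pi/K$. Otherwise, by continuity, Lemma 2(a) would apply at $\sigma+2\pi i/K$ for small $\sigma>0$. Since $\pi/K=\arctan u\ge(1-\nu/3)u$, we conclude that

$$\alpha(u)\ge(1-\nu/2)u . \tag{23}$$

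**Case $\ell\ge\tau$.** Here $r\ge p+1$, so $\eta:=1/p-1/r+1/q\ge1/(2p^2)$. Because $\arctan$ is 1-Lipschitz,

$$\alpha(u)=\arctan\frac1{pu}-\arctan\frac1{ru}+\arctan\frac1{qu}\le\frac\eta u .$$

By (23), $u\le\bar u:=\sqrt{2\eta}$. Since $q\bar u\ge p\bar u\ge1$,

$$8N\ge M(u)\ge\frac{M(\bar u)}{1+\bar u^2}\ge\frac{\gamma Lr}{8\eta pq}.$$

Finally, $q/r\le W/\ell$ and $(r-p)/r\le1-B/\ell$. Therefore

$$\gamma L\le64N\Big(\frac pr+\frac{q(r-p)}{r^2}\Big)\le64N\Big(1+\frac{1-B/\ell}{1-\mu_y}\Big).$$

**Case $B\le\ell<\tau$.** Here $r-p=1-\nu$, so $\alpha(u)\le1/(qu)+(1-\nu)u$. By (23), $qu^2\le2/\nu$. Thus

$$M(u)\ge\frac{\gamma L}{2u(1+qu)}\ge\frac{\gamma L\nu}6,$$

and (22) gives $\gamma L\le48N/\nu^2$.

**Case $\ell<B$.** Let $p_-=\min\{p,q\}$ and $p_+=\max\{p,q\}$, so that $r\le p_-$.

If $r\le p_-/4$, the last inequality in (21) gives $\gamma L\le4(p+q)/(pq)\le8$.

Otherwise, $\alpha(u)\le1/(p_+u)$ and (23) give $p_+u^2\le2$. Then

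$$M(u)\ge\frac{r}{p_-}\cdot\frac{\gamma L}{2u(1+p_+u)}\ge\frac{\gamma L}{24},$$

so $\gamma L\le192N$. ∎

### A.7 Proofs of the Corollaries

For Corollary 1, note that $\kappa\ge\tau$. The stated parameters have $\ell\le W/2$, so they define valid constants $\mu_x=W/(1+W)$ and $\mu_y=1-\ell/W$. They give $S=\sqrt{\kappa/\tau}\ge1$ and $T_0=64\sqrt{\kappa\tau}$. By Theorem 2 and strong convexity, $\rho\le(1+1/T_0)^{-1/2}$. Theorem 1 supplies the matching bound, because $1/\kappa\le\sqrt{(1-\beta)/\kappa}$.

For Corollary 2, coupled constants give $\ell<1$. Hence

$$\tau-\ell>\tau-1=\frac{3\beta-1}{2(1-\beta)}\ge\frac{3\beta-1}2,$$

and Theorem 3 applies. ∎
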